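# The Informational Bases of Influence Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Macé characterized citation-counting indices by neutrality and five axioms, on a stylized domain of databases with single authors and no self-citation. I describe the neutral measures that satisfy a given subset of these axioms: they are the functions of an explicit graph, the author's *record*. This holds for all 32 subsets when coauthorship and self-citation are allowed, and for 28 subsets on the stylized domain. For the other four, deciding whether the axioms force two scores to be equal is PSPACE-hard. On the stylized domain, I also determine exactly for which added fields Macé's Separability axiom has to be assumed. Fields with at most three authors suffice. (JEL: C43, D85)

## 1 Introduction

A bibliographic database says who wrote each paper, which papers are cited together, and how citations form chains. The $h$-index (Hirsch, 2005) and its relatives discard nearly all of this and keep only the citation counts of an author's papers. Macé (2023) identified the assumptions behind this reduction. His main theorem characterizes such *citation-counting indices*, among neutral measures, by Separability, Reference Independence, Splitting, Citation Anonymity and Author Anonymity. It is set on a stylized domain, where papers have one author, nobody cites herself and everybody cites someone.

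Macé argues that three of these axioms may be too restrictive. This article asks what an evaluator may use if she accepts only some of the five. Since the axioms are independent, she may use more than citation counts, but independence does not say how much more.

The main result associates a *record* with each set of axioms. The record is obtained by drawing the database as a graph and erasing some of its structure for each axiom. On general databases, with coauthors and self-citations, a neutral measure satisfies a set of axioms if and only if each score depends only on the corresponding record. The same holds on acyclic databases. On the stylized domain, it holds for 28 of the 32 sets. Macé's characterization is one of these 28 cases, subject to a small clarification of Splitting.

Two further results concern Separability on the stylized domain. First, the four exceptions cannot be avoided. They are the sets containing both anonymity axioms but not Separability, and no efficiently computable record exists for them unless NP = PSPACE. Second, Macé's conclusion survives when Separability is assumed only for a restricted family of added fields. I give a necessary and sufficient condition on that family.

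Section 1.1 reviews earlier work and Section 2 sets up the model. Section 3 defines records and states the characterization. Section 4 studies Separability, and Section 5 concludes. Proofs are in the Appendix.

### 1.1 Related literature

Most axiomatic work on citation indices takes the list of citation counts as its primitive. This is the case for the $h$-index (Woeginger, 2008; Marchant, 2009), step-based indices (Chambers and Miller, 2014) and the Euclidean index (Perry and Reny, 2016). Bouyssou and Marchant (2016) start from whole databases and characterize fractional citation counting.

The closest work is Macé (2023), from which I take the stylized model and the five axioms. I also use two of his proof ideas: adding an auxiliary database, and moving a reference list to an uncited paper in order to split it. Lemma 1 below strengthens his Lemma 1. I know of no earlier description of the classes obtained by dropping some of his axioms.

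Reading invariance axioms as restrictions on information is classical in social choice (Sen, 1977). Invariance under graph operations has been used to single out particular measures, such as the invariant method (Palacios-Huerta and Volij, 2004) and PageRank (Altman and Tennenholtz, 2005; Wąs and Skibski, 2023). Bloch, Jackson and Tebaldi (2023) organize centrality measures by the nodal statistics on which they depend. The hardness result rests on a theorem of Bonamy et al. (2019) about perfect matchings.

## 2 Model

**Authors and papers.** A *database* $d$ has finite nonempty sets $\mathcal A$ of authors and $\mathcal P$ of papers. Each paper $q$ has a nonempty *team* $T_q\subseteq\mathcal A$, and each author belongs to some team. A *pair* $(d,a)$ is a database with a distinguished author. Her *own* papers form the set $\mathcal P_a=\{q: a\in T_q\}$. The others are *outside* papers.

**Citations and references.** Each paper $q$ carries a *list* of references $\mathcal R_q\subseteq\mathcal P\setminus\{q\}$. The *network* has an arc $q\to p$ when $p\in\mathcal R_q$. Its components are taken without regard to direction. The number of papers citing $p$ is $C_p$. A paper is *blank* if it is uncited and its list is empty.

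**Domains.** I consider three domains.

- The *general* domain $\mathbb G$ contains all databases.
- The *acyclic* domain $\mathbb H$ contains those whose network has no directed cycle.
- The *stylized* domain $\mathbb D$ of Macé (2023) contains those in which teams are singletons, no paper cites a paper by the same author, and every author has a paper with a nonempty list.

**Influence measures.** A *measure* $f$ gives a score $f_a(d)\in\mathbb R_+$ to each pair of a domain. It is *neutral* if renaming authors and papers leaves scores unchanged. It is a *citation-counting index* if $f_a(d)$ depends only on the multiset $m_a[d]$ of the counts $C_p$, $p\in\mathcal P_a$.

The following measures on $\mathbb D$ use other information.

**Example 1: co-citation.** Let $E_p$ be the number of outside papers citing $p$. For each own paper $p$ with $E_p>0$, divide $E_p$ by the mean of $E_r$ over the papers $r$ that share an outside list with $p$, including $p$. Add these ratios. This is in the spirit of Hutchins et al. (2016).

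**Example 2: indirect influence.** Count the chains $r\to q\to p$ with $p$ own and $q,r$ outside. This is a variant of Macé's comprehensive measure.

**Example 3: citation shares.** Add, over all other authors, the fraction of their references that go to $a$. As with Macé's intellectual debt, the scores average to one in every database.

## 3 Records of authors

### 3.1 Axioms

Fix a domain. Each axiom applies whenever all the databases it mentions belong to that domain. On $\mathbb D$, these are Macé's axioms. Write $d\oplus e$ for the union of two databases with no author or paper in common.

**Separability (Sep).** For every author $a$ of $d$, $f_a(d\oplus e)=f_a(d)$.

**Reference Independence (RI).** Adding a citation from an own paper to an outside paper does not change $f_a$.

**Splitting (Sp).** Replace an uncited paper $q$ by two uncited papers with team $T_q$, whose lists are disjoint, possibly empty, and have union $\mathcal R_q$. Then $f_a$ does not change.

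**Citation Anonymity (CA).** Permuting lists among papers with the same team does not change any score.

**Author Anonymity (AA).** Changing the teams, while keeping $\mathcal A$, $\mathcal P$, the network and $\mathcal P_a$ fixed, does not change $f_a$.

Splitting has two readings. The *strong* reading, printed in Macé (2023), imposes it for every author $a$. The *weak* reading imposes it only for $a\notin T_q$. All three theorems below hold under either reading.

### 3.2 Construction of the record

Fix a set $X$ of axioms and a pair $(d,a)$. If $\mathrm{RI}\in X$, first *prune* the database by deleting every citation from an own paper to an outside paper. The definitions below then refer to the pruned database.

**Blocks.** If $\mathrm{AA}\in X$, the *blocks* are $\mathcal P_a$ and $\mathcal P\setminus\mathcal P_a$. Otherwise, a block consists of all papers with a given team.

**Free papers.** If $\mathrm{Sp}\in X$, a paper is *free* if it is uncited and, under the weak reading, outside. There is one exception. On $\mathbb D$, if $\mathrm{Sep}\notin X$ and there is only one outside paper, that paper is not free, because $a$ is forced to cite it. If $\mathrm{Sp}\notin X$, no paper is free.

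**Open blocks.** A block is *open* if it contains a free paper. If $\mathrm{Sep},\mathrm{AA}\in X$, the outside block is always declared open. Other blocks are *closed*.

**Loose lists.** If $\mathrm{Sp}\in X$, the list of $q$ is *loose* if $q$ is free, or if $\mathrm{CA}\in X$ and the block of $q$ is open.

Now draw a graph with a node for each author, each paper $q$ and each list $\ell_q$, and mark the node $a$. There are three types of edges:

- *signature* edges join each author in $T_q$ to $q$ and to $\ell_q$;
- a *carrier* edge joins $q$ to $\ell_q$;
- *citation* edges join $\ell_q$ to the papers in $\mathcal R_q$.

Apply the following steps in order.

1. If $\mathrm{AA}\in X$, delete the signature edges of all authors other than $a$.
2. If $\mathrm{CA}\in X$, delete all carrier edges.
3. If $\mathrm{Sp}\in X$, replace each loose list having $k\ge0$ references by $k$ list nodes. Each has one of its citation edges, the same signature edges, and no carrier edge. In each block containing free papers, replace their paper nodes by one node of a new type, the *pool*, with the same signature edges.
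4. If $\mathrm{Sep}\in X$, keep only the connected component of $a$.

The *record* $\rho_X(d,a)$ is the resulting graph, taken up to isomorphisms that preserve the mark and the types of nodes and edges. The graph can be computed in polynomial time.

### 3.3 Result and discussion

Call $X$ *exceptional* if it contains CA and AA but not Sep. Four of the 32 sets are exceptional.

**Theorem 1.** *Let $X$ be any set of the five axioms. Let the domain be $\mathbb G$ or $\mathbb H$, or let it be $\mathbb D$ with $X$ not exceptional. A neutral measure $f$ satisfies the axioms in $X$ if and only if there is a function $F$ such that*
$$f_a(d)=F\big(\rho_X(d,a)\big)\qquad\text{for every pair }(d,a).$$

The axioms do not act separately. By itself, Splitting breaks up only the lists of uncited papers. With CA, a single uncited paper exposes all the lists of its team. With Sep and AA as well, it reaches every outside list. Theorem 1 shows that the record accounts for all such interactions.

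Taking all five axioms on $\mathbb D$ gives the following.

**Corollary 1.** *On $\mathbb D$, under the weak reading, the neutral measures satisfying the five axioms are the citation-counting indices. Under the strong reading, they are the measures that depend only on the author's positive citation counts and on whether she has an uncited paper.*

The first statement is Macé's characterization. The second shows that it needs the weak reading: the number of papers, for example, is a citation-counting index that violates strong Splitting.

The table describes the record when exactly one axiom is dropped, on $\mathbb D$ and under the weak reading. Outside the first row, it refers to the pruned database.

| Dropped | Information available to the score of $a$ |
|---|---|
| RI | Her citation counts, the multiset of her lists, and the citation count of each paper in these lists. |
| Sp | Her papers, and the components meeting them in the hypergraph whose edges are the outside lists. |
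| CA | Her papers, and the components meeting them in the network, once uncited outside papers are split into papers with one reference. |
| AA | Her papers, and the other authors connected to her. For such an author with an uncited paper: his cited papers, and how often he cites each paper. For one without: his papers, and the multiset of his lists. |
| Sep | Her citation counts, the number of authors, and the positive counts of outside papers, *provided some outside paper is free*. |

Examples 1, 2 and 3 are functions of the records in the rows Sp, CA and AA, respectively. The last row concerns an exceptional set and follows from Lemma 4 in the Appendix.

With coauthors and self-citations, the five axioms no longer force a measure to count citations. Theorem 1 shows what else survives and how to remove it.

**Corollary 2.** *Let $f$ be a neutral measure on $\mathbb G$ or $\mathbb H$, and use the weak reading. Let $E_p$ be the number of outside papers citing $p$.*

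*(a) $f$ satisfies the five axioms if and only if $f_a$ depends only on the counts $(E_p)_{p\in\mathcal P_a}$ together with the multiset of sets $\mathcal R_q\cap\mathcal P_a$, $q\in\mathcal P_a$, up to renaming papers.*

*(b) $f$ satisfies the five axioms, with RI extended to citations between own papers, if and only if $f_a$ depends only on the multiset of counts $(E_p)_{p\in\mathcal P_a}$.*

*(c) $f$ satisfies Sep, Sp, AA, and CA extended to all permutations of lists, if and only if it is a citation-counting index.*

Parts (b) and (c) correspond to the two usual practices of excluding and including self-citations. Part (c) does not need Reference Independence.

## 4 The role of Separability

This section is set on $\mathbb D$. For exceptional $X$, the conclusion of Theorem 1 fails there. Let $a$ have one paper, citing one of four outside papers written by four different authors. Let these four papers form a directed 4-cycle in one database and two directed 2-cycles in another. The records are equal. However, each of the four authors must keep exactly one paper, and none of these papers is ever uncited. No operation allowed by $X$ changes the network of outside papers, so a measure satisfying $X$ can distinguish the two pairs.

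A different definition of the record is unlikely to help.

**Theorem 2.** *Let $X$ be exceptional. Given two pairs in $\mathbb D$, it is PSPACE-hard to decide whether every neutral measure on $\mathbb D$ satisfying $X$ gives them the same score.*

If Theorem 1 held for such an $X$ with some other graph computable in polynomial time, this problem would reduce to graph isomorphism, and NP would equal PSPACE.

Separability can nevertheless be weakened substantially. For a family $\mathcal S\subseteq\mathbb D$, consider the following axiom.

**$\mathcal S$-Separability.** For every author $a$ of $d$, $f_a(d\oplus e)=f_a(d)$ whenever $e$ is a renamed copy of a member of $\mathcal S$.

The *profile* of a database $e$ is the sequence $v(e)=(A,n_1,n_2,\dots)$, where $A$ is its number of authors and $n_k$ its number of papers with exactly $k$ citations. Let $Z$ be the additive group of finitely supported integer sequences.

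**Theorem 3.** *Let $\mathcal S\subseteq\mathbb D$. Every neutral measure on $\mathbb D$ satisfying RI, Sp, CA, AA and $\mathcal S$-Separability is a citation-counting index if and only if*

*(i) some member of $\mathcal S$ has an uncited paper, and*

*(ii) the profiles of the members of $\mathcal S$ generate $Z$.*

*These conditions hold for the family of databases with at most three authors. They fail for the family of databases with two authors, and for every finite family.*

Macé's conclusion therefore follows when Separability is required only for added fields of two or three scientists.

## 5 Concluding Remarks

**Using the records.** An evaluator can use Theorem 1 to choose her data before choosing a formula. On the stylized domain, giving up Splitting alone gives access to co-citations. Giving up Citation Anonymity alone gives access to chains of citations. Giving up Author Anonymity alone gives access to flows of citations between authors.

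**Going forward.** Neutrality is maintained throughout, and the model has no publication dates or author order. Theorem 1 also places no restriction on the function $F$. Selecting particular functions of the richer records, as the literature has done for lists of citation counts, requires further axioms.

## 6 Appendix

### 6.1 Proof of Theorem 1

Fix the domain, the set $X$ and the reading of Splitting. A *move* between two pairs of the domain is a renaming, an operation that an axiom of $X$ requires to preserve the score, or the inverse of such an operation. Two pairs are *equivalent*, written $\sim$, if a sequence of moves joins them. A measure is neutral and satisfies $X$ exactly when it is constant on equivalence classes. It thus suffices to show that two pairs are equivalent if and only if their records are equal.

**Moves preserve the record.** This is clear for renamings. An RI move leaves the pruned database unchanged. An AA move preserves the blocks, the network and the author nodes, and alters only edges deleted in Step 1.

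A CA move commutes with pruning and preserves citation counts and blocks. When $\mathrm{CA}\in X$, looseness depends only on the block. The move permutes list nodes with the same signatures, so up to isomorphism it alters only carrier edges, which Step 2 deletes.

In an Sp move, the split paper and its two parts are free. The exception on $\mathbb D$ does not interfere: if an outside paper is uncited before pruning, then $a$ cites a second outside paper. All other papers keep their counts, and the same blocks are open. Step 3 therefore produces the same graph.

A Sep move from $d$ to $d\oplus e$ changes neither the free papers nor the loose lists of $d$. Indeed, the only block of $d$ that can grow is the outside block when $\mathrm{AA}\in X$, and it is already open. The pool of that block is isolated. Hence no node coming from $e$ is connected to $a$, and Step 4 gives the same graph.

The converse uses one auxiliary database and one convention.

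**The database $g$.** One author writes $x_0,x_1,z$, and another writes $y_0,y_1$. The only citations are $x_1\to y_0$ and $y_1\to x_0$. This database belongs to all three domains. The paper $z$ is blank, and no paper both gives and receives a citation.

**Pruned pairs.** Suppose $\mathrm{RI}\in X$. On $\mathbb G$ and $\mathbb H$, pruning is a sequence of moves. On $\mathbb D$ it leaves the domain, since $a$ no longer cites anyone. A *completion* returns to $\mathbb D$ by giving $a$ at least one reference to an outside paper. Any two completions are equivalent, because RI moves join both to their union. We may thus let a pruned pair stand for its completions.

A Sep, CA or AA operation between two such pruned pairs is a move between suitable completions: give $a$ one reference, in the smaller database for Sep, and carry it through the operation. The same holds for splitting a free paper $q$, provided that this reference can avoid $q$. It can if $q$ is an own paper or if there are at least two outside papers. When $\mathrm{Sep}\notin X$, the definition of a free paper guarantees this. When $\mathrm{Sep}\in X$, we will add a copy of $g$ before splitting.

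**Lemma 1.** *Suppose $\mathrm{Sep},\mathrm{AA}\in X$. Let $Q\supseteq\mathcal P_a$ and $Q'\supseteq\mathcal P'_{a'}$ be unions of components of the networks of $d$ and $d'$. If some network isomorphism $\theta:Q\to Q'$ maps $\mathcal P_a$ onto $\mathcal P'_{a'}$, then $(d,a)\sim(d',a')$.*

*Proof.* Rename so that the databases are disjoint, and put $D=d\oplus d'$. Let $\tau$ equal $\theta$ on $Q$, $\theta^{-1}$ on $Q'$, and the identity elsewhere. It is an automorphism of the network of $D$. Let $\pi$ exchange $a$ and $a'$.

Define $D^*$ with the network of $D$ and teams $T^*_{\tau p}=\pi(T_p)$. Then $(D^*,a)$ is a renaming of $(D,a')$, so $D^*$ is in the domain. The papers of $a$ in $D^*$ are $\tau(\mathcal P'_{a'})=\mathcal P_a$, so an AA move joins $(D,a)$ to $(D^*,a)$. Thus
$$(d,a)\sim(D,a)\sim(D^*,a)\sim(D,a')\sim(d',a').$$

For pruned pairs on $\mathbb D$, first add a copy of $g$ to each, and include its papers in $Q$ and $Q'$. Complete the pairs by letting an own paper $p$ and its image $\theta p$ cite the respective copies of $x_0$. The argument applies to these completions. ∎

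Call a pair *reduced* if it meets three conditions:

- if $\mathrm{RI}\in X$, it is pruned;
- if $\mathrm{CA}\in X$, every cited paper in an open block has an empty list;
- every free paper has at most one reference.

**Lemma 2.** *Every pair is equivalent to a reduced pair.*

*Proof.* Add a copy of $g$ if $\mathrm{Sep}\in X$, and prune if $\mathrm{RI}\in X$.

Suppose $\mathrm{CA}\in X$, and let $q$ be a cited paper with a nonempty list in an open block. Create a blank paper $z$ in this block. If the block has a free paper, split $z$ off it. Otherwise $\mathrm{Sep},\mathrm{AA}\in X$ and the block is the outside block, so adding a copy of $g$ supplies $z$.

If $\mathrm{AA}\notin X$, then $T_z=T_q$. Otherwise, give $z$ the team $T_q$ by an AA move. This respects the domain, since $z$ is blank and each of its former authors has another paper. Now exchange the lists of $q$ and $z$ by a CA move. As $z$ is uncited, no loop or cycle appears. As the teams agree, the conditions defining $\mathbb D$ are also preserved.

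This lowers by one the number of cited papers with nonempty lists in open blocks. Repeat until none is left. Finally, split free papers until each has at most one reference. ∎

For the next lemma, let $Q$ be the set of all papers of $d$ if $\mathrm{Sep}\notin X$. Otherwise, let it be the union of the network components meeting $\mathcal P_a$. Define $Q'$ likewise for $(d',a')$.

**Lemma 3.** *Suppose $\mathrm{Sep}\notin X$ or $\mathrm{AA}\in X$. Let $(d,a)$ and $(d',a')$ be reduced pairs with equal records. After splitting blank papers off free papers if necessary, there are a bijection $\theta:Q\to Q'$ and a permutation $\sigma$ of $Q$ such that:*

*(a) $\theta(\mathcal P_a)=\mathcal P'_{a'}$, and $\mathcal R'_{\theta q}=\theta(\mathcal R_{\sigma q})$ for all $q\in Q$;*

*(b) $\sigma$ preserves blocks, fixes the papers of open blocks, and is the identity if $\mathrm{CA}\notin X$;*

*(c) if $\mathrm{Sep}\notin X$, there is a bijection $\pi$ of authors with $\pi(a)=a'$, and if also $\mathrm{AA}\notin X$, then $T'_{\theta q}=\pi(T_q)$ for all $q$.*

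*Proof.* Set aside the blank papers of open blocks. Since the pair is reduced, each other paper $q$ is represented after Step 3 as follows.

1. Suppose $\mathrm{CA}\notin X$. If $q$ is not free, it is represented by its paper and list nodes, joined by a carrier edge. If it is free, it is represented by one list node without a carrier edge.
2. Suppose $\mathrm{CA}\in X$ and the block is open. Then $q$ is represented by its paper node if it is cited, and by one list node otherwise.
3. Suppose $\mathrm{CA}\in X$ and the block is closed. Then $q$ is represented by its paper and list nodes, which are not joined.

The citation edges between these nodes are exactly the arcs of the network. Apart from authors and pools, further nodes exist only when $\mathrm{Sep},\mathrm{AA}\in X$. They lie in the outside block and are isolated nodes or isolated carrier edges, so Step 4 removes them.

When $\mathrm{Sep},\mathrm{AA}\in X$, all nodes of the own block are adjacent to $a$, and outside nodes have no signatures. Step 4 then retains the representatives of a paper exactly when that paper belongs to $Q$.

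Take an isomorphism between the two records. It respects blocks, which are read from signature edges. It respects openness, which is read from pools and from $X$. In cases 1 and 2, it maps the representatives of a paper to those of a single paper. Use this to define $\theta$, and let $\sigma$ be the identity. In case 3, define $\theta$ from the paper nodes, and define $\sigma$ by requiring that $\ell_{\sigma q}$ be mapped to $\ell_{\theta q}$. The author nodes define $\pi$.

Any paper that was set aside and lies in $Q$ or $Q'$ belongs to a block with a pool. The corresponding block also has a pool. By splitting, we can equalize the numbers of blank papers in these two blocks. Extend $\theta$ by any bijection between them, and extend $\sigma$ by the identity. Preservation of citation and signature edges gives (a)–(c). ∎

**Lemma 4.** *Let two pairs have equal records. If the domain is $\mathbb D$ and $\mathrm{CA},\mathrm{AA}\in X$, assume that their outside blocks are open. Then the pairs are equivalent.*

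*Proof.* **Case 1: $\mathrm{Sep}\notin X$ or $\mathrm{AA}\in X$.** Reduce both pairs by Lemma 2. This preserves their records, and hence the openness assumption. Apply Lemma 3.

If $\sigma$ is not the identity, then $\mathrm{CA}\in X$, and we can permute the lists of $d$ according to $\sigma$ by moves:

- If $\mathrm{AA}\notin X$, blocks are the sets of papers with a common team, so one CA move suffices. Its result is a renaming of $d'$.
- If $\mathrm{AA}\in X$ and the domain is $\mathbb D$, the outside block is open. Thus $\sigma$ permutes only the lists of $a$, and one CA move suffices.
- If $\mathrm{AA}\in X$ and the domain is $\mathbb G$ or $\mathbb H$, first use AA to give all own papers the team $\mathcal A$ and all outside papers the team $\mathcal A\setminus\{a\}$. Then apply $\sigma$ by CA. The new network is isomorphic on $Q$ to that of $d'$ on $Q'$, is unchanged elsewhere, and has no arc between $Q$ and its complement. It therefore has no loop, and it has no cycle if the domain is $\mathbb H$.

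We may now assume that $\theta$ is a network isomorphism. If $\mathrm{Sep},\mathrm{AA}\notin X$, the pairs differ by a renaming. If $\mathrm{Sep}\notin X$ and $\mathrm{AA}\in X$, they differ by a renaming and an AA move. If $\mathrm{Sep},\mathrm{AA}\in X$, Lemma 1 applies.

**Case 2: $\mathrm{Sep}\in X$ and $\mathrm{AA}\notin X$.** Prune if $\mathrm{RI}\in X$. Let $d_1$ consist of the authors connected to $a$ through coauthorship or citations, with their papers. The rest of $d$ is empty or belongs to the domain. Adding $g$ and removing this rest gives $(d,a)\sim(d_1\oplus g,a)$. Define $d_1'$ likewise.

Put $Y=X\setminus\{\mathrm{Sep}\}$. Every paper, list and pool node remains adjacent to its authors, and every citation remaining after pruning still gives an edge. Hence $\rho_Y(d_1\oplus g,a)$ is the disjoint union of $\rho_X(d,a)$ and a fixed graph coming from $g$. The exception for a single outside paper cannot arise, as $g$ is present. The same holds for $d_1'\oplus g$, so Case 1 applied to $Y$ finishes the proof. ∎

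If $X$ is not exceptional and contains CA and AA, it contains Sep, and the outside block is always open. Lemma 4 therefore covers every case of Theorem 1. ∎

### 6.2 Proof of Corollaries 1 and 2

Take all five axioms and the weak reading. Every outside list is loose, and no own list is. The record consists of $a$, her papers, $E_p$ single-reference outside lists attached to each own paper $p$, and her pruned lists without carrier edges. This proves Corollary 2(a).

On $\mathbb D$, her pruned lists are empty and $E_p=C_p$, so the record and $m_a[d]$ determine each other. Under the strong reading, the record is the same if she has no uncited paper. Otherwise her empty lists disappear and her uncited papers become one pool. This proves Corollary 1.

In parts (b) and (c) of Corollary 2, the stated measures satisfy the axioms because each operation preserves the relevant counts. For the converse in (b), delete all citations between own papers using the extended RI, and apply (a).

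For the converse in (c), add a database with $|\mathcal P_a|$ blank papers. Exchange their lists with those of $a$, using the extended CA. The new papers are uncited, so the result stays in the domain. The lists of $a$ are now empty, and her citation counts are unchanged. Her record for $\{\mathrm{Sep},\mathrm{Sp},\mathrm{CA},\mathrm{AA}\}$ is thus determined by $m_a[d]$, and Theorem 1 applies. ∎

### 6.3 Proof of Theorem 2

The indicator of an equivalence class is a neutral measure satisfying $X$. The problem is therefore to decide equivalence.

A *flip* of a perfect matching replaces two of its edges $iv,jv'$ by $iv',jv$, provided these are also edges of the graph. Bonamy et al. (2019, Theorem 1) prove that the following problem is PSPACE-complete: given a bipartite graph of maximum degree at most five and two perfect matchings, decide whether a sequence of flips joins them.

Take an instance with graph $H$, sides $\{1,\dots,N\}$ and $V$, and matchings $M,M'$. If $N\le5$, or if one of the matchings admits no flip, solve it directly. Then output two identical pairs or the two inequivalent pairs of Section 4, as appropriate.

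**Construction.** Otherwise, define $d_M$ as follows. Author $a$ writes $t_1,\dots,t_N$, and the outside papers are the elements of $V$. Her only reference goes from $t_1$ to a fixed element of $V$. Put
$$L_i=\{t_1,\dots,t_i\}\cup\{v\in V: iv\text{ is not an edge of }H\}.$$
Paper $v$ carries $L_i$ when $iv\in M$. Choose a flip of $M$, involving $v$ and $v'$. Give these two papers a common author, and give every other outside paper a separate author.

No paper cites itself, and $v,v'$ do not cite each other. Every author other than $a$ cites $t_1$. Hence $d_M\in\mathbb D$. Different choices of the flip give pairs joined by an AA move. We show that $(d_M,a)\sim(d_{M'},a)$ if and only if flips join $M$ to $M'$.

**From flips to moves.** To perform a flip involving $v,v'$, use AA to make them the two outside papers with a common author. Then exchange their lists by CA. Both moves stay in $\mathbb D$. After the last flip, an AA move gives $d_{M'}$.

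**From moves to flips.** Consider the pairs in $\mathbb D$ with these properties:

- there are $N$ outside papers and $N-1$ authors other than $a$;
- every paper is cited by an outside paper;
- for each $i\le N$, exactly one outside list contains exactly $i$ own papers.

The pair $(d_M,a)$ has these properties, since $N>5$ gives each $v$ a non-neighbor $i$. No Sp move starts or ends at such a pair, because it has no uncited paper. All other moves preserve the properties.

Each such pair defines a bipartite graph and a perfect matching. Number the outside lists by how many own papers they contain. Join $i$ to each outside paper absent from list $i$, and match $i$ to the paper carrying that list. For $d_M$, this recovers $H$ and $M$.

RI and AA moves change neither object. Exactly one author other than $a$ has two papers, and the rest have one. A CA move can thus affect the outside lists only by exchanging those of these two papers. Neither list contains either paper, so the exchange is a flip. A renaming only renames the outside papers.

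Consequently, if $(d_M,a)\sim(d_{M'},a)$, then $M'=\tau(M'')$, where flips join $M$ to $M''$ and $\tau$ is an automorphism of $H$ fixing $1,\dots,N$. Such a $\tau$ permutes vertices of $V$ with identical neighborhoods, so it is a product of transpositions of such vertices. Each of these transpositions acts on any perfect matching as a flip. Hence flips join $M$ to $M'$. The construction takes polynomial time. ∎

### 6.4 Proof of Theorem 3

Let $X=\{\mathrm{RI},\mathrm{Sp},\mathrm{CA},\mathrm{AA}\}$. For a pair in $\mathbb D$, define
$$w(d,a)=(|\mathcal A|,w_1,w_2,\dots)\in Z,$$
where $w_k$ is the number of outside papers cited by exactly $k$ outside papers. Every move of $X$ preserves $w$, under either reading. Moreover,
$$w(d\oplus e,a)=w(d,a)+v(e).$$

**Particular families.** Let $u_0,u_1,\dots$ be the standard basis of $Z$. Two authors with one paper each, citing each other, have profile $2u_0+2u_1$. Give the first author a new paper, cited by $k\ge1$ new uncited papers of the second. This adds $u_k$ to the profile. Three authors whose single papers form a cycle have profile $3u_0+3u_1$.

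These profiles generate $Z$, so the databases with at most three authors satisfy (i) and (ii). Profiles of two-author databases have an even first coordinate and do not generate $Z$. No finite set generates $Z$.

**Sufficiency.** Assume (i) and (ii), and let $f$ satisfy the axioms. Strong Splitting implies weak Splitting, so use the weak reading. If some outside paper is free, $\rho_X(d,a)$ consists of:

- the author nodes and the outside pool;
- the papers and empty lists of $a$, with $C_p$ single-reference lists attached to each own paper $p$;
- for each $k\ge1$, $w_k$ outside papers, each attached to $k$ single-reference lists.

The record is then determined by $m_a[d]$ and $w(d,a)$.

Suppose $m_a[d]=m_{a'}[d']$. By (ii), there are members $e_i,e'_j$ of $\mathcal S$, with repetitions allowed, such that
$$w(d,a)+\sum_i v(e_i)=w(d',a')+\sum_j v(e'_j).$$
Add copies of the $e_i$ to $d$ and of the $e'_j$ to $d'$. By (i), we can also add to both a copy of one member of $\mathcal S$ with an uncited paper. These additions preserve the two scores.

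Both resulting pairs have an uncited outside paper and at least two outside papers, so their outside blocks are open. Their records are equal. Lemma 4 gives $f_a(d)=f_{a'}(d')$, so $f$ is a citation-counting index.

**Necessity of (i).** Suppose no member of $\mathcal S$ has an uncited paper. Let $f_a(d)=1$ if some outside paper is cited by no outside paper, and let $f_a(d)=0$ otherwise. This measure is neutral and satisfies $X$ and $\mathcal S$-Separability.

Let $d$ have three authors with one paper each, where the two outside papers cite each other and $a$ cites one of them. Then $f_a(d)=0$ and $f_a(d\oplus g)=1$, although the citation counts of $a$ are the same. Thus $f$ is not a citation-counting index.

**Necessity of (ii).** Suppose the profiles of $\mathcal S$ generate a proper subgroup $\Lambda$ of $Z$. By the first step, some $e\in\mathbb D$ has $v(e)\notin\Lambda$. Fix a pair $(d_0,a_0)$. Let $f_a(d)=1$ if $w(d,a)-w(d_0,a_0)\in\Lambda$, and let $f_a(d)=0$ otherwise.

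This measure is neutral and satisfies $X$ and $\mathcal S$-Separability. But $f_{a_0}(d_0)=1$ and $f_{a_0}(d_0\oplus e)=0$, so it is not a citation-counting index. ∎
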